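# On the geometry of self-normalizable sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalization trains a log-linear model so that its log-normalizer is nearly zero on the inputs it will see. Andreas, Rabinovich, Klein and Jordan observed that the inputs where the log-normalizer vanishes lie on the boundary of a convex region. They asked for better characterizations of the input distributions that self-normalize. We show that their observation has a converse in the plane and in no higher dimension.

On every compact planar set in convex position, and on every smooth convex hypersurface of finite type, self-normalized models with several labels per class represent every continuous positive conditional distribution. In each dimension $d\ge3$, however, we construct a $C^\infty$ strictly convex hypersurface on which only constant models are self-normalized. It equals the unit sphere outside an arbitrarily small cap. It carries an input distribution under which every model with root-mean-square log-normalizer $\delta$ is within $O(\sqrt\delta)$ of ignoring its input, whatever its norm and number of labels. This rate is optimal.

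## 1 Introduction

A log-linear model gives each label $y$ a score that is affine in a feature vector $x\in\mathbb R^d$, and predicts

$$q(y\mid x)=e^{w_y\cdot x+b_y-A(x)},\qquad A(x)=\log\sum_y e^{w_y\cdot x+b_y}.$$

With many labels, evaluating $A$ is the main cost of a prediction. Self-normalized training [8, 13] avoids this cost by seeking parameters for which $A(x)\approx0$ on typical inputs.

Andreas, Rabinovich, Klein and Jordan [2] gave a geometric account of when this is possible. Since $A$ is convex, exactly normalized inputs lie on a convex surface, and inputs close to that surface are approximately normalized. Their account starts from a model and finds its inputs. In applications the inputs come first. If they already lie on a strictly convex surface, must some informative model be self-normalized on them?

The answer depends on the dimension. We prove:

- a converse in the plane, where convex position suffices for self-normalization with no loss of accuracy if classes may be split into several labels (Section 3);
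- the same converse in every dimension for smooth convex surfaces with no infinitely flat tangent line (Section 3);
- a counterexample in every dimension $d\ge3$, on which self-normalization forces a model to give up essentially all of its predictive power (Section 4).

We close with the questions that remain.

## 2 Problem background

Three results of [2] set the context. The first is the convexity observation above. The second says that inputs within distance $D$ of the normalized set of a model of norm $B$ are normalized to within $BD$. The third bounds the log-likelihood lost by imposing a tolerance $\delta$ on the log-normalizer. For a log-linear target $p^*$ with parameters of norm $B$ and features of norm at most $R$, and for $\delta\le RB$, the loss is at most

$$\Big(1-\frac{\delta}{RB}\Big)\,\mathbb E\,\mathrm{KL}\big(p^*(\cdot\mid X)\,\|\,\mathrm{Unif}\big).\tag{1}$$

At $\delta=0$, this guarantees only the accuracy of uniform guessing. The first open question of [2] asks for further characterizations of approximately self-normalizable distributions. Support on a strictly convex surface is the natural candidate, and one might hope that it also improves (1).

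### Related work

Andreas and Klein [1] studied how normalization on some inputs extends to others. Goldberger and Melamud [9] bounded the log-normalizer of a model whose scores are already close to the true log-probabilities. Arora et al. [3] showed that random word vectors have a nearly constant normalizer on most of a sphere.

The closest approximation result is due to Calafiore, Gaubert and Possieri [5]. They show that continuous convex functions on compact convex sets are uniform limits of rescaled log-normalizers $tA$. An error $\varepsilon$ in $tA$ is an error $\varepsilon/t$ in $A$, and $t$ shrinks with $\varepsilon$, so this does not give self-normalization. To our knowledge, neither the converse nor its failure was known.

We borrow several ideas. Our positive results add peak functions and iterate on the remainder, as in Løw's construction of holomorphic maps with prescribed boundary norm [10]. The finite-type case uses the cap estimates of Bruna, Nagel and Wainger [4]. The counterexample uses lines indexed by digit expansions, in the manner of Sawyer's Kakeya-type sets [12], and the regularized maximum described in [7]. It is similar in spirit to Davies's example of measures that balls cannot distinguish [6].

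## 3 Self-normalizable sets

We identify an input with its feature vector and absorb the biases into a measure on the labels.

**Definition 1 (Log-linear models).** A *model* consists of a nonzero $\sigma$-finite measure $m$ on a label space $\mathcal Y$ and measurable weights $w_y\in\mathbb R^d$. Put

$$Z(x)=\int e^{w_y\cdot x}\,m(dy),\qquad A=\log Z,\qquad q(dy\mid x)=e^{w_y\cdot x-A(x)}\,m(dy),$$

where $q$ is defined when $Z(x)<\infty$. The model is *trivial* if $w_y=0$ almost everywhere.

**Definition 2 (Self-normalization).** A model is *self-normalized on $S$* if $A=0$ on $S$. It is *$\delta$-approximately self-normalized* for a distribution $p$ if $\mathbb E_p[A(X)^2]\le\delta^2$.

A *convex surface* is the boundary of a compact convex set with nonempty interior. It is *strictly convex* if it contains no segment.

**Example (segments).** If $A$ vanishes at $x$ and $x\pm e$, then

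$$\int e^{w_y\cdot x}\big(\cosh(w_y\cdot e)-1\big)\,m(dy)=0,$$

so $w_y\cdot e=0$ almost everywhere. Suppose also that $e\ne0$ and $A=0$ on a convex surface. Since $A$ is constant in the direction $e$, it vanishes on the whole enclosed body. The same identity then shows that the model is trivial. Thus only strictly convex surfaces admit nontrivial self-normalized models.

**Example (polytopes).** For a polytope $\{x:u_i\cdot x\le a_i\}$ with nonempty interior, the zero set of $\log\sum_i e^{B(u_i\cdot x-a_i)}$ tends to its boundary as $B\to\infty$. So every convex surface is a limit of surfaces with nontrivial self-normalized models. This does not make $A$ small on the limiting surface.

**Example (two labels).** Take weights $\pm\sqrt{2\delta}\,e$, each of mass $1/2$, with $|e|=1$. Then $0\le A\le\delta$ on the unit ball. For a suitable $e$, predictions vary by order $\sqrt\delta$ under any input distribution on the ball other than a point mass. This much dependence on the input needs no special geometry.

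The best possible behavior is the following.

**Definition 3 (Universal sets).** A compact set $S$ is *universal* if every continuous $f:S\to(0,\infty)$ is the sum of a uniformly convergent series $\sum_i c_ie^{w_i\cdot x}$ with all $c_i\ge0$.

To predict one of $K$ classes, partition the labels into $K$ parts and let $q(k\mid x)$ be the probability of part $k$. An ordinary softmax has one label per class. The *likelihood gap* to a target $p^*$ is

$$\Delta=\mathbb E\,\mathrm{KL}\big(p^*(\cdot\mid X)\,\|\,q(\cdot\mid X)\big).$$

**Observation.** *On a universal set, every continuous positive $K$-class target is represented exactly by a self-normalized model with countably many labels. For every $\delta>0$, some model with finitely many labels has $|A|\le\delta$ throughout the set and $\Delta\le\delta$.*

Indeed, expand each $p^*(k\mid\cdot)$ and use its terms as the labels of class $k$. For the second claim, truncate each series once its sum is at least $e^{-\delta}p^*(k\mid\cdot)$.

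Universality has a dual description. Write $\hat\mu(w)=\int e^{w\cdot x}\mu(dx)$.

**Proposition 1.** *A compact set $S$ is universal if and only if, for finite positive measures on $S$, the inequality $\hat\nu\le\hat\mu$ on $\mathbb R^d$ implies $\nu\le\mu$.*

A set is in *convex position* if each of its points is extreme in its convex hull. A $C^\infty$ convex surface has *finite type* if no tangent line has contact of infinite order with it. This includes all real-analytic convex surfaces and all smooth ones with positive curvature.

**Theorem 2.**

1. *A compact subset of $\mathbb R^2$ is universal if and only if it is in convex position.*
2. *In every dimension, convex surfaces of finite type are universal.*

(Appendix A contains both proofs.)

A closed convex curve therefore falls into one of two cases. If it contains a segment, it admits only trivial self-normalized models. Otherwise it is universal.

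## 4 Strict convexity and model accuracy

This dichotomy fails from dimension three on.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $d\ge3$ and $0<\gamma<1$, there are a $C^\infty$ strictly convex surface $S\subset\mathbb R^d$, agreeing with the unit sphere in the half-space $x_3\ge-1+\gamma$, and a distribution $p$ on $S$ such that:*

1. *For every $\delta$-approximately self-normalized model, some fixed label distribution $q_*$ satisfies*
$$\mathbb E_p\,\mathrm{TV}\big(q(\cdot\mid X),q_*\big)\le C\sqrt\delta.$$
2. *Every model self-normalized on $S$ is trivial.*

Neither the label space nor the weights are restricted. The two-label example shows that the order $\sqrt\delta$ cannot be improved.

Call a $K$-class target *balanced* if each class has marginal probability $1/K$.

**Corollary 4.** *Under this $p$, every balanced target and every $\delta$-approximately self-normalized model, with any number of labels per class, satisfy*

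$$\Delta\ \ge\ \mathbb E\,\mathrm{KL}\big(p^*(\cdot\mid X)\,\|\,\mathrm{Unif}\big)-\log\big(1+CK\sqrt\delta\big).$$

Thus every balanced log-linear target attains (1) as $\delta\to0$, although the inputs lie exactly on a smooth strictly convex surface. On the unmodified sphere, the same class of models achieves gap zero.

The obstruction is a pair of measures.

**Proposition 5.** *The graph of some $C^\infty$ strictly convex function on $\mathbb R^2$ carries compactly supported probability measures $\mu,\nu$ with $\hat\nu(w)<\hat\mu(w)$ for every $w\ne0$.*

(Appendix B constructs the surface, and Appendix C proves these three statements.)

The usual source of such an inequality is Jensen's inequality, with $\mu$ obtained by spreading each point of $\nu$ about its mean. Extreme points cannot be spread in this way [11], so a different mechanism is needed.

Picture a fan of thin triangles with a common apex, all tangent to a cone, and put the mass of $\nu$ near their centers. If a label's score varies greatly over a triangle, its exponential is much larger at some vertex than at the center. A label of large norm can be nearly constant on only a few triangles, and it then scores the common apex about as highly as those few centers. In either case, a small mass on the vertices outweighs the mass at the centers.

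A cone contains segments, so we replace each triangle by a much flatter fan of half the length, and repeat. The scales are chosen so that each apex remains effective until the next takes over. The segments disappear in the limit, but the inequality survives. There are no such fans in the plane, where at most two edges meet at a vertex.

## 5 Conclusions

Strict convexity characterizes the closed convex curves that admit nontrivial self-normalized models. In higher dimensions it is insufficient, even for smooth surfaces and approximate normalization, while finite type is sufficient. The counterexample has very large constants. It limits what can be proved from convexity and is not meant to resemble typical data. Three questions remain.

1. **Is a polynomial modulus of convexity enough?** Theorem 2 uses smoothness when $d\ge3$, and our counterexample is infinitely flat.
2. **Can surface area be a hard input distribution?** Our distribution lives on a Cantor set and countably many further points.
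3. **How many labels are needed on a universal set?** Our proof gives no useful bound in terms of $\delta$.

## A Universal sets

Let $\mathcal E$ be the cone of finite nonnegative combinations of the functions $e^{w\cdot x}$ on $S$.

**Lemma 6.** *Either of the following conditions makes a compact set $S$ universal.*

*(a) For some $c>0$, every positive continuous $f$ admits $g\in\mathcal E$ with $cf\le g\le f$.*

*(b) For some $c,C>0$ and every $\varepsilon>0$, there are finitely many points $x_i\in S$ and affine functions $\ell_i$ such that, on $S$,*

$$c\le\sum_ie^{\ell_i(x)}\le C,\qquad\sum_{i:|x-x_i|>\varepsilon}e^{\ell_i(x)}\le\varepsilon.$$

*Proof.* Under (a), apply the hypothesis to $f/2$. The remainder $f-g$ lies between $f/2$ and $(1-c/2)f$. It is again positive and continuous, so iteration gives a uniformly convergent series.

Under (b), put $g=\sum_if(x_i)e^{\ell_i}$. By uniform continuity, $g-f\sum_ie^{\ell_i}\to0$ uniformly as $\varepsilon\to0$. Eventually $cf/2\le g\le2Cf$, which gives (a) after rescaling. ∎

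*Proof of Proposition 1 (dual description).* If $S$ is universal and $\hat\nu\le\hat\mu$, termwise integration gives $\int f\,d\nu\le\int f\,d\mu$ for every positive continuous $f$. Hence $\nu\le\mu$.

Conversely, the stated implication says that a signed measure that is nonnegative on $\mathcal E$ is a positive measure. By Hahn–Banach, every positive continuous $f$ then lies in the uniform closure of $\mathcal E$. Approximating $3f/4$ within $(\min f)/4$ verifies Lemma 6(a). ∎

*Proof of Theorem 2, part 1 (the plane).* If $x\in S$ is a convex combination $\sum\beta_ix_i$ of other points of $S$, then $\nu=\delta_x$ and $\mu=\sum\beta_i\delta_{x_i}$ violate Proposition 1. This proves necessity.

Suppose $S$ is in convex position, with convex hull $\Omega$. If $\Omega$ has empty interior, then $|S|\le2$ and every positive function on $S$ is a single exponential. Otherwise $\Omega$ contains a closed disc of radius $2\rho$ about a point $o$.

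Fix $x\in S$ and $0<r<\rho$. Use orthonormal coordinates $(s,z)$ with $x$ at the origin and $o$ on the positive $z$-axis. Let $z=\psi(s)$ be the lower boundary of $\Omega$. Then $\psi(0)=0$, and $\psi$ is Lipschitz on $[-\rho,\rho]$ with constant $L=2\operatorname{diam}(\Omega)/\rho$. Let $a$ be the affine function agreeing with $\psi$ at $\pm r$, and put

$$H=\max_{|s|\le r}(a-\psi),\qquad \ell_x(s,z)=\frac{a(s)-z}{H}.$$

Here $H>0$ because $x$ is extreme, and $H\le2Lr$. A point of $S$ within distance $r$ of $x$ has a point of the disc directly above it. Being extreme, it lies on the lower boundary, so $\ell_x\ge0$ there.

The concave function $(a-\psi)/H$ vanishes at $\pm r$ and attains its maximum $1$ between them. Therefore, on $\Omega$,

$$\ell_x\le\min\Big(1,\ \frac32-\frac{|s|}{2r}\Big).$$

Consequently $|s|\le2r(2-\ell_x)$ and

$$|z|\le|a(s)|+H|\ell_x|\le L(r+|s|)+2Lr(2-\ell_x).$$

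For a constant $C_0$ depending only on $L$, this gives

$$\ell_x(x')\le2-\frac{|x'-x|}{C_0r}\qquad(x'\in S).$$

Take a maximal $r$-separated subset $\{x_i\}$ of $S$ and put $\ell_i=\ell_{x_i}$. Then $\sum_i e^{\ell_i}\ge1$ on $S$. Only $O(k^2)$ of the $x_i$ lie within $kr$ of any point. So the sum is uniformly bounded, and the terms with $|x-x_i|>\varepsilon$ have total tending uniformly to zero as $r\to0$. Lemma 6(b) applies. ∎

*Proof of Theorem 2, part 2 (finite type).* Let $n_x$ be the outer unit normal, and put

$$\operatorname{cap}(x,h)=\{x'\in S:n_x\cdot(x-x')<h\}.$$

Bruna, Nagel and Wainger [4] show that a smooth convex surface of finite type has a constant $C_1$ such that:

- if $\operatorname{cap}(x,h)$ meets $\operatorname{cap}(x',h)$, then it is contained in $\operatorname{cap}(x',C_1h)$;
- the area of $\operatorname{cap}(x,2h)$ is at most $C_1$ times the area of $\operatorname{cap}(x,h)$.

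Choose a maximal disjoint family of caps $\operatorname{cap}(x_i,h)$. It is finite because its centers are $h$-separated. Put $\ell_i(x)=-n_{x_i}\cdot(x_i-x)/h$. Maximality and the first property give $\sum_i e^{\ell_i}\ge e^{-C_1}$ on $S$.

Suppose $\ell_i(x)>-k$, where $k\ge1$. The first property gives

$$\operatorname{cap}(x_i,h)\subset\operatorname{cap}(x,C_1kh),\qquad \operatorname{cap}(x,kh)\subset\operatorname{cap}(x_i,C_1kh).$$

By the second property, $\operatorname{cap}(x_i,h)$ occupies at least a fraction $ck^{-a}$ of $\operatorname{cap}(x,C_1kh)$, for fixed $a,c>0$. Disjointness leaves $O(k^a)$ such indices, so $\sum_i e^{\ell_i}$ is uniformly bounded.

Finally, finite type excludes segments. By compactness, $n_{x'}\cdot(x'-x)$ is bounded away from zero when $|x-x'|\ge\varepsilon$. The distant terms therefore have total tending uniformly to zero as $h\to0$, and Lemma 6(b) applies. ∎

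## B The surface

The construction has one large parameter $\kappa$. Until it is fixed, $C$ and $c$ denote positive absolute constants. For $n\ge1$, put

$$u_n=\kappa+n^{2/3},\qquad M_n=\lceil\exp(e^{50u_n})\rceil,\qquad r_n=2^{1-n},$$

$$W_1=h_1=1,\qquad W_{n+1}=\frac{W_n}{16M_n},\qquad h_{n+1}=h_nW_{n+1}^4.$$

A fan at level $n$ will have $M_n$ triangles. Its length, width and height will have orders $r_n$, $W_n$ and $h_n$.

If a positive sequence has consecutive ratios tending to $1$, each term is negligible compared with the sum of the preceding ones. Its partial sums then also have ratios tending to $1$. Apply this first to $\log(16M_n)$ and then to $\log(1/W_{n+1})$. For fixed $\kappa$, we obtain

$$1/W_{n+1}=O(h_n^{-a})\quad\text{for every }a>0.\tag{2}$$

### B.1 Nested fans

Let $D_n=\{0,1/M_n,\dots,1-1/M_n\}$ and $\sigma_n(s)=1+s/r_n$. For a word $v=(\xi_1,\dots,\xi_n)$ with $\xi_k\in D_k$, define

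$$\lambda_v(s)=\sum_{k\le n}W_k\xi_k\sigma_k(s),\qquad \tau_v(s,t)=\frac{t-\lambda_v(s)}{W_{n+1}}.$$

We have $|\lambda_v(0)|\le1$ and $|\lambda_v'|\le2$. For $n\ge1$, let

$$T_v=\{(s,t):|s|\le r_n,\ |\tau_v|\le4\sigma_n\}.$$

In the coordinates $(\sigma_n,\tau_v)$, this triangle has apex $(0,0)$ and base vertices $(2,\pm8)$.

Now let $|v|=n-1$ and $\xi\in D_n$. Since $\tau_{v\xi}=16M_n(\tau_v-\xi\sigma_n)$,

$$T_{v\xi}=\{0\le\sigma_n\le2,\ |\tau_v-\xi\sigma_n|\le\sigma_n/(4M_n)\}.\tag{3}$$

These $M_n$ triangles have a common apex, and on them $|\tau_v|\le2$. For $n\ge2$ they also satisfy $\sigma_{n-1}\ge1/2$, so

$$T_{v\xi}\subset T_v\cap\{\sigma_{n-1}\ge1/2\}.\tag{4}$$

All the triangles lie in $\Pi=[-1,1]\times[-2,2]$.

For an infinite word $\omega$, put $t_\omega=\sum_kW_k\xi_k$. Since $W_k\xi_k\le W_k-W_{k+1}$, each nonempty prefix $v$ has $\tau_v(0,t_\omega)\in[0,1]$. The barycentric coordinates of $(0,t_\omega)$ in $T_v$ are therefore $1/2$ at the apex and $1/4\pm\tau_v/16$ at the base vertices. All are at least $1/8$.

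### B.2 A smooth function that is nearly affine on each triangle

For $|v|=n-1$ and $\xi\in D_n$, define the affine function

$$P_{v\xi}=h_n(2\xi\tau_v-\xi^2\sigma_n).$$

It is tangent to the cone $h_n\tau_v^2/\sigma_n$.

**Lemma 7.** *For large $\kappa$, there are a $C^\infty$ strictly convex function $\phi$ with $|\phi|\le C(1+s^2+t^2)$, and affine functions $J_v$ with $J_\emptyset=0$, that have the following property. For $|v|=n-1$ and $\xi\in D_n$,*

$$|\phi-J_v-P_{v\xi}|\le22h_{n+1}$$

*at the vertices of $T_{v\xi}$, and at $(0,t_\omega)$ whenever $\omega$ extends $v\xi$.*

*Proof.* **Construction.** Let the $\zeta_\xi$ be independent, with a fixed smooth even density supported in $[-1,1]$. Define

$$\mathcal M_n(a)=\mathbb E\max_{\xi\in D_n}(a_\xi+h_{n+1}\zeta_\xi).$$

This function is smooth and convex, its gradient is a probability vector, and it lies between $\max a$ and $\max a+h_{n+1}$. It equals $a_\xi$ when $a_\xi$ exceeds every other entry by $2h_{n+1}$. Its partial derivatives of order $j\ge1$ are bounded by $C_jh_{n+1}^{1-j}$, as one sees by putting one derivative on the maximum and the rest on the density.

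Set $F_v^N=0$ for $|v|=N$, and recursively define

$$F_v^N=\mathcal M_n\big((P_{v\xi}+F_{v\xi}^N)_{\xi\in D_n}\big)\qquad(|v|=n-1<N).$$

The coefficients of $P_{v\xi}$ are at most $Ch_n/W_n$ in absolute value, and $h_n/W_n$ at least halves at each step. Since $\mathcal M_n$ is $1$-Lipschitz in the maximum norm, the $F_v^N$ converge locally uniformly. Their limits $F_v$ are convex, satisfy the same recursion, and obey

$$|F_v|\le C(h_n/W_n)(1+|s|+|t|)\qquad(|v|=n-1).\tag{5}$$

**Smoothness.** Fix $N$. Let $d_k(n)$ be the largest supremum norm of a partial derivative of order $k$ of any $F_v^N$ with $|v|=n-1$. We claim that $d_k(n)=O(h_n^{1-a})$ for all $k\ge1$ and $0<a<1$, uniformly in $n$ and $N$.

For $k=1$, this follows from (2) and $d_1(n)\le d_1(n+1)+Ch_n/W_n$. For $k\ge2$, use the claim for lower orders with $b=a/(2k)$ in place of $a$. The chain rule gives

$$d_k(n)\le d_k(n+1)+O\Big(\sum_{j=2}^kM_n^jh_{n+1}^{1-j}h_n^{j(1-b)}\Big).$$

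The first term has coefficient one because $\nabla\mathcal M_n$ is a probability vector. The remainder is $O(W_{n+1}^{-5k}h_n^{1-a/2})$, which is $O(h_n^{1-a})$ by (2). Summing over levels proves the claim. Hence $F_\emptyset$ is $C^\infty$.

**Flatness.** Let $v'$ have length $n$. The recursion and (5) give, on $T_{v'}$,

$$|F_{v'}|\le h_{n+1}(2|\tau_{v'}|+|\sigma_{n+1}|)+Ch_{n+1}W_{n+2}^3\le20h_{n+1},\tag{6}$$

because $|\tau_{v'}|\le8$ and $|\sigma_{n+1}|\le3$ there.

Now let $|v|=n-1$. On $T_{v\xi}\cap\{\sigma_n\ge1/2\}$, equation (3) gives, for $\xi'\ne\xi$,

$$P_{v\xi}-P_{v\xi'}=h_n\sigma_n\big[(\tau_v/\sigma_n-\xi')^2-(\tau_v/\sigma_n-\xi)^2\big]\ge\frac{h_n}{4M_n^2}.$$

By (5), all the children $F_{v\xi}$ and $F_{v\xi'}$ are bounded on $\Pi$ by $Ch_nW_{n+1}^3$. For large $\kappa$, both this bound and $h_{n+1}$ are negligible compared with the margin. Thus $F_v=P_{v\xi}+F_{v\xi}$ on this part of the triangle.

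At the common apex every $P_{v\xi'}$ vanishes, and (6) applies to every child. So $|F_v|\le21h_{n+1}$ there.

Let $L_v$ be the sum of $P_{v'}$ over the nonempty prefixes $v'$ of $v$. Applying the margin argument to each prefix, using (4), gives $F_\emptyset=L_v+F_v$ on $T_{v\xi}$. Hence

$$|F_\emptyset-L_v-P_{v\xi}|\le21h_{n+1}$$

at all the points named in the lemma.

**Strict convexity.** The compact set $\mathcal C=\{t_\omega\}$ contains $0$ and every $\lambda_v(0)$. It has measure zero, since $M_1\cdots M_nW_{n+1}=16^{-n}$.

Choose smooth functions $\chi_n:\mathbb R\to[0,1]$ that vanish within distance $4r_{n+1}$ of $\mathcal C$ and equal $1$ beyond distance $4r_n$. Define $\theta$ by

$$\theta(0)=\theta'(0)=0,\qquad\theta''=\sum_nc_n\chi_n,$$

where $0<c_n\le h_{n+1}/20$ decrease fast enough for convergence with all derivatives. Then $\theta''>0$ off $\mathcal C$, so $\theta$ is strictly convex. Also $\theta''\le h_{n+1}/10$ within distance $4r_n$ of $\mathcal C$.

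The triangles $T_{v\xi}$ lie in the box $|s|\le r_n$, $|t-\lambda_v(0)|\le4r_n$. On this box, $\theta(s)+\theta(t)$ is within $h_{n+1}$ of its tangent plane $\Theta_v$ at $(0,\lambda_v(0))$. Take

$$\phi=F_\emptyset+\theta(s)+\theta(t),\qquad J_v=L_v+\Theta_v.\qquad∎$$

## C Normalization lower bound

Choose the digits of $\omega$ independently and uniformly. Let $\nu$ be the law of

$$X_\omega=(0,t_\omega,\phi(0,t_\omega)).$$

Let $V_n^0,V_n^+,V_n^-$ be the points of the graph of $\phi$ above the apex and base vertices of the level-$n$ triangle of $\omega$. Let $\beta_n^i\ge1/8$ be the barycentric coordinates from Section B.1. Define finitely supported probability measures $\mu_n$ by

$$\int f\,d\mu_n=\mathbb E\sum_i\beta_n^if(V_n^i).$$

All these measures lie in a fixed ball, independent of $\kappa$.

### C.1 Large weights

Put $\varepsilon_1=1/2$ and $\varepsilon_n=e^{-2u_n}$ for $n\ge2$. Let $\Lambda_n=C_*\varepsilon_n^{-20}$, where $C_*$ is an absolute constant chosen below. For $w\in\mathbb R^3$, put

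$$N_1=|w|,\qquad N_n=|w_3|h_n\quad(n\ge2).$$

Say that $w$ has *scale $n$* if $N_n\ge\Lambda_n$ and $N_{n+1}<\Lambda_{n+1}$. Every $w$ with $|w|\ge\Lambda_1$ has a scale, because $N_n\to0$.

**Lemma 8.** *Choose $C_*$ and then $\kappa$ sufficiently large. For every $w$ of scale $n$ and every set $B\subset\mathbb R^3$,*

$$\mathbb E\big[e^{w\cdot X_\omega}\mathbf 1\{V_n^0,V_n^+,V_n^-\in B\}\big]\le\frac{\varepsilon_n}{2}\int_Be^{w\cdot x}\,d\mu_n.$$

*Proof.* Write the first $n$ digits as $v\xi$. Project $X_\omega$ and the $V_n^i$ vertically onto the graph of $J_v+P_{v\xi}$, obtaining $\tilde X=\sum_i\beta_n^i\tilde V^i$. By Lemma 7, each inner product with $w$ changes by at most $\eta=22|w_3|h_{n+1}$. Set

$$R=16\eta+8\log(32/\varepsilon_n).$$

Suppose first that the three numbers $w\cdot\tilde V^i$ have range greater than $R$. Then $w\cdot\tilde X\le\max_iw\cdot\tilde V^i-R/8$, so

$$e^{w\cdot X_\omega}\le8e^{2\eta-R/8}\sum_i\beta_n^ie^{w\cdot V_n^i}=\frac{\varepsilon_n}{4}\sum_i\beta_n^ie^{w\cdot V_n^i}.$$

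This case contributes at most half of the claimed bound.

Otherwise $e^{w\cdot X_\omega}\le e^{2\eta+R}e^{w\cdot V_n^0}$ and $|Q(\xi)|\le R$, where

$$Q(\xi)=w\cdot\Big(\frac{\tilde V^++\tilde V^-}{2}-\tilde V^0\Big).$$

Condition on $v$, which fixes the apex. At the midpoint of the base we have $\sigma_n=2$, $\tau_v=2\xi$ and $P_{v\xi}=2h_n\xi^2$. So $Q$ is a polynomial of degree at most two, with $\xi^2$-coefficient $2w_3h_n$. For $n=1$ it is exactly $2(w_1+w_2\xi+w_3\xi^2)$. In all cases, some coefficient has magnitude at least $N_n$.

The set $\{|Q|\le R\}\cap[0,1]$ consists of at most two intervals. If one has length $l>0$, interpolation at its endpoints and midpoint bounds all coefficients of $Q$ by $CR/l^2$. Therefore

$$\Pr(|Q(\xi)|\le R\mid v)\le C\sqrt{R/N_n}+2/M_n.$$

Since $\beta_n^0=1/2$, the second case contributes at most $\Gamma\int_Be^{w\cdot x}d\mu_n$, where

$$\Gamma=Ce^{18\eta}\varepsilon_n^{-8}\big(\sqrt{R/N_n}+1/M_n\big).$$

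It remains to show that $\Gamma\le\varepsilon_n/4$.

If $\eta\le1$, then $R\le C\varepsilon_n^{-2}$. Using $N_n\ge\Lambda_n$,

$$\Gamma\le C\big(C_*^{-1/2}\varepsilon_n+\varepsilon_n^{-8}/M_n\big).$$

This is small enough, for all $n$, once $C_*$ and $\kappa$ are large.

If $\eta>1$, then $N_n>h_n/(22h_{n+1})\ge M_n^2$. The definition of scale gives $\eta<22\Lambda_{n+1}$, so $\Gamma\le e^{C\Lambda_{n+1}}/M_n$. Here

$$\Lambda_{n+1}\le C_*e^{40}e^{40u_n},\qquad\log M_n\ge e^{50u_n}.$$

Again $\Gamma\le\varepsilon_n/4$ for all $n$ when $\kappa$ is large. ∎

### C.2 Small weights

Note that $\Lambda_1$ does not depend on $\kappa$.

**Lemma 9.** *For large $\kappa$, there is an affine function $\alpha$, with values in $[1/2,2]$ on the support of $\mu_1$, such that*

$$\mu=\alpha\mu_1+\sum_{n\ge2}\varepsilon_n\mu_n$$

*is a probability measure and $\hat\mu(w)-\hat\nu(w)\ge c|w|^2$ for $|w|\le\Lambda_1$.*

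*Proof.* Let $U$ be uniform on $[0,1]$, and let $\kappa\to\infty$. By Lemma 7 with $n=1$, the measure $\nu$ converges weakly to the law $\nu^0$ of $(0,U,U^2)$. Likewise $\mu_1$ converges to the law $\mu^0$ of

$$(0,U,U^2)\pm(1,U,U^2),$$

with an independent fair sign. Moreover $\sum_{n\ge2}\varepsilon_n\to0$.

Choose $\alpha$ so that $\mu$ and $\nu$ have the same mass and mean. This is a linear system whose matrix is the Gram matrix of $1,x_1,x_2,x_3$ under $\mu_1$. The limiting matrix is invertible, because $\mu^0$ lies in no plane. Since $\mu^0$ and $\nu^0$ have the same mass and mean, $\alpha$ exists for large $\kappa$ and tends to the constant $1$.

For $|w|\le\Lambda_1$ and some absolute $c>0$,

$$\hat\mu^0(w)-\hat\nu^0(w)=\mathbb E\Big[e^{w_2U+w_3U^2}\big(\cosh(w_1+w_2U+w_3U^2)-1\big)\Big]\ge2c|w|^2,$$

because $1,U,U^2$ are linearly independent. The difference between this function and $\hat\mu-\hat\nu$ has zero value and gradient at the origin. Its Hessian tends to zero uniformly for $|w|\le\Lambda_1$, by weak convergence on a common compact set. The difference is therefore eventually at most $c|w|^2$ in magnitude. ∎

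Fix $\kappa$ large enough for Lemmas 7–9. Constants may now depend on it.

*Proof of Proposition 5 (ordered Laplace transforms).* For $0<|w|\le\Lambda_1$, use Lemma 9. For larger $w$, Lemma 8 with $B=\mathbb R^3$ gives $\hat\nu(w)\le\hat\mu(w)/2$, because $\mu\ge\varepsilon_n\mu_n$ for every $n$. ∎

### C.3 Approximate normalization

Let $p_0=\frac12\nu+c_0\sum_nn^{-4/3}\mu_n$, with $c_0$ chosen to give total mass one.

**Lemma 10.** *If a model on $\mathbb R^3$ has $\mathbb E_{p_0}A^2\le\delta^2$, then $\mathbb E_{p_0}\mathrm{TV}(q(\cdot\mid X),q_*)\le C\sqrt\delta$ for some $q_*$. If $\delta=0$, the model is trivial.*

*Proof.* We may assume that $\delta$ is below a small absolute constant. The hypothesis controls $\log Z$ rather than $Z$, so we first discard the vertices where $Z$ is very large.

Put $a_n^2=\int A^2d\mu_n$ and $B_n=\{A\le u_n\}$. Since $u_n\ge n^{2/3}$,

$$\sum_n\mu_n(B_n^c)\le\sum_nn^{-4/3}a_n^2\le C\delta^2.$$

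Let $G$ be the event that $V_n^i\in B_n$ for all $n$ and $i$. Then $\Pr(G^c)\le8\sum_n\mu_n(B_n^c)\le C\delta^2$. Define

$$\nu'(\cdot)=\Pr(X_\omega\in\cdot\,,\,G),\qquad \mu'=\alpha\mu_1|_{B_1}+\sum_{n\ge2}\varepsilon_n\mu_n|_{B_n}.$$

These arise from $\nu$ and $\mu$ by removing mass at most $C\delta^2$.

On $B_n$ we have $Z\le1+e^{u_n}|A|$. Also $a_n\le Cn^{2/3}\delta$ and $\sum_n\varepsilon_ne^{u_n}n^{2/3}<\infty$. Together with $Z\ge1+A$, these give

$$\int Z\,d\mu'\le1+C\delta,\qquad\int Z\,d\nu'\ge1-C\delta.\tag{7}$$

Let $\mathcal Y_0=\{y:|w_y|<\Lambda_1\}$ and $m_0=m(\mathcal Y_0)$. Write $Z=Z_0+Z_1$ for the contributions of $\mathcal Y_0$ and its complement. Some point of the bounded support of $p_0$ has $A\le1$. Hence $m_0\le C$, and $Z_0\le C$ throughout that support.

Integrating Lemma 9 over $\mathcal Y_0$ gives

$$\int Z_0\,d(\mu'-\nu')\ge c\int_{\mathcal Y_0}|w_y|^2\,dm-C\delta^2.$$

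For each remaining label, apply Lemma 8 at its scale $n$, with $B=B_n$. Integration gives $\int Z_1d\nu'\le\frac12\int Z_1d\mu'$. Combining these two bounds with (7),

$$c\int_{\mathcal Y_0}|w_y|^2\,dm+\frac12\int Z_1\,d\mu'\le C\delta.\tag{8}$$

For $\delta=0$, this proves triviality.

In general, (7) and (8) give $\int Z_0\,d\nu'\ge1-C\delta$. Cauchy–Schwarz gives $\int_{\mathcal Y_0}|w_y|\,dm\le C\sqrt\delta$. Thus $Z_0\le m_0+C\sqrt\delta$ on the support of $p_0$, and so $m_0\ge1-C\sqrt\delta>0$.

Take $q_*=m|_{\mathcal Y_0}/m_0$. Using $e^t\ge1+t$,

$$
\begin{aligned}
\mathrm{TV}(q(\cdot\mid x),q_*)&=\int_{\mathcal Y_0}\big(m_0^{-1}-e^{w_y\cdot x-A(x)}\big)_+\,dm\\
&\le(1-m_0)_++\int_{\mathcal Y_0}|w_y\cdot x|\,dm+m_0|A(x)|.
\end{aligned}
$$

The expectation under $p_0$ is at most $C\sqrt\delta$. ∎

*Proof of Theorem 3 (inserting the construction into a sphere).* Write $x=(s,t,z,x')$ with $x'\in\mathbb R^{d-3}$. For $\rho>0$ sufficiently small in terms of $\gamma$, put

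$$f_1=|x|^2-1,\qquad f_2=\rho^3\phi(s/\rho,t/\rho)+\rho|x'|^2-1+\gamma/2-z,$$

$$f=\mathbb E\max(f_1+\rho\zeta_1,\ f_2+\rho\zeta_2),\qquad S=\{f=0\},$$

with $\zeta_1,\zeta_2$ as in Lemma 7. The first two terms of $f_2$ are $O(\rho)$ on the unit ball. The function $f$ is smooth and convex, $f\ge f_1$, and $f(0)<0$. So $S$ is a smooth convex surface in the unit ball.

In the part of the ball where $z\ge-1+\gamma$, we have $f_2\le-3\rho$. There $f=f_1$ if $f_1\ge-\rho$, and $f<0$ otherwise. Hence $S$ agrees with the sphere in that half-space.

Along any line not parallel to the $z$-axis, both $f_1$ and $f_2$ are strictly convex, and so is $f$. Along a vertical line, let $\beta\in[0,1]$ be the derivative of the regularized maximum in its first argument. Then $\partial_z^2f\ge2\beta$, while $\beta=0$ forces $\partial_zf=-1$. Thus $f$ is constant on no segment, and $S$ is strictly convex.

Consider the affine map

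$$\Phi(s,t,z)=(\rho s,\ \rho t,\ \rho^3z-1+\gamma/2,\ 0).$$

It sends the graph of $\phi$ over $\Pi$ to points where $f_2=0$ and $f_1\le-2\rho$, and hence into $S$. Let $p$ be the image of $p_0$. Composing a model with $\Phi$ gives a model on $\mathbb R^3$ with the same normalizers and predictions. Its weights are $(\rho w_1,\rho w_2,\rho^3w_3)$, and the translation is absorbed into $m$. Lemma 10 proves part 1.

If $A=0$ on $S$, Lemma 10 gives $w_3=0$ almost everywhere. Then $A$ is constant in the vertical direction and vanishes on the body enclosed by $S$. The segment example of Section 3 shows that the model is trivial. ∎

*Proof of Corollary 4 (the likelihood gap).* Draw $Y$ from $p^*(\cdot\mid X)$, and regard $q_*$ as a distribution on classes. Balance gives $\mathbb E\,q_*(Y)=1/K$. Merging labels does not increase total variation, so $\mathbb E\,q(Y\mid X)\le1/K+C\sqrt\delta$. By Jensen's inequality,

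$$\mathbb E\,\mathrm{KL}\big(p^*(\cdot\mid X)\,\|\,\mathrm{Unif}\big)-\Delta=\mathbb E\log\big(Kq(Y\mid X)\big)\le\log\big(1+CK\sqrt\delta\big).\qquad∎$$
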